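# Prioritized Inverse Kinematics: Desired Task Trajectories of Infinite Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prioritized inverse kinematics (PIK) solution feeds back the task errors but not the self-motion of a redundant mechanism. An and Lee proved that the joint trajectory converges and is uniformly stable if the desired task trajectory has finite length. We keep their nonsingularity, gain, and Lipschitz assumptions. For time-invariant mechanisms, and for a class of time-varying ones, we replace finite length by finite $\nu$-variation for any $\nu<2$. Both conclusions can fail at $\nu=2$. Under the same hypotheses, exponential stability holds exactly when the mechanism is nonredundant, and the target need not be at rest. In discrete time with small steps, convergence and uniform stability persist for every $\nu<2$ if the feedforward is integrated over each step. If it is held constant, they persist for $\nu\le2-2/k$ when the desired motion has a bounded $k$-th derivative. This exponent is sharp for every integer $k\ge2$.

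## I. Introduction

Prioritized inverse kinematics (PIK) turns a ranked list of tasks into a joint velocity, which is then integrated to give a joint trajectory. The velocity contains feedback on every task error, but none on the joint motions that leave all tasks unchanged. A closed task path can therefore displace the joints of a redundant mechanism [1], and Lie brackets govern this drift [2]. Thus, convergence of the task errors does not settle convergence or stability of the joint trajectory.

Antonelli [3] studied prioritized tasks with constant targets. In discrete time, Falco and Natale [4] bounded the gain and estimated the region of attraction for one task, Fiore and Natale [5] treated time-varying task functions, and Marti-Saumell et al. [6] tuned the gains of a hierarchy by semidefinite programming. These results concern the task error. An and Lee [7] admitted nonsmooth PIK solutions and moving targets, but their stability analysis is for constant targets.

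The strongest results known to us on the joint trajectory are those of An and Lee [8]. They confined it to a nonsingular configuration space and proved convergence and uniform stability. However, the desired motion must have finite length, exponential stability requires the target to be at rest, and in discrete time the speed must have a monotone integrable bound. The first restriction already excludes the decaying oscillation

$$p(t)=t^{-\lambda}(\cos t,\sin t),\qquad t\ge1,\quad 1/2<\lambda\le1.\tag{1}$$

In this paper, we relax these three restrictions and determine, on the scale of $\nu$-variation, how far the first can be relaxed. Section II states the problem. Section III bounds the joint drift in continuous and discrete time at once. Sections IV and V derive convergence and stability, and Section VI shows that the exponents are sharp. Section VII concludes.

Several tools are borrowed. The role of the exponent $2$ in integration, and the lacunary series showing its necessity, go back to Young [9]. Our absorption argument follows the theory of differential equations driven by such paths [10], [11]. Stability of these equations has been studied for dissipative drifts [12], whereas the feedback here is neutral along the self-motion. Our correction of the joint position is a first-order analogue of the projection used by Katzenberger [13]. Approximating a bracket by small loops is classical [14], and Section IV-C is in the spirit of the theory of slowly varying systems [15].

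## II. Prioritized Inverse Kinematics

### A. PIK Solutions

We use the setting of [8]. Let $x=(t,q)\in X=\mathbb R\times\mathbb R^n$. Task $a\in\{1,\dots,l\}$ has a forward kinematic function $f_a:X\to\mathbb R^{m_a}$ and a desired trajectory $p_a:\mathbb R\to\mathbb R^{m_a}$, both differentiable, with $m=\sum_am_a\le n$. Stack them into $f$ and $p$, and put

$$F=[\,f_t\ \ F_q\,]=Df,\qquad e=p-f,\qquad \dot p'=\dot p-f_t=\partial e/\partial t.$$

Given a preconditioner $R:X\to GL_n(\mathbb R)$, factor $J=F_qR^{-1}=C\hat J$. Here $C$ is lower triangular with nonnegative diagonal and $\hat J$ has orthonormal rows. Let $C_D$ be the block diagonal part of $C$, let $L(x)$ be block lower triangular, and let $K=\mathrm{diag}(k_aI_{m_a})$ with $k_a>0$. The PIK solution is

$$u=M(\dot p'+Ke),\qquad M=R^{-1}\hat J^TC_D^TL.$$

The matrix $A=F_qM=CC_D^TL$ is block lower triangular, with blocks $A_{ab}$.

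### B. Joint Trajectories

All joint trajectories in this paper satisfy

$$\dot q(t)=M(x(\tau(t)))\big(v(t)+Ke(x(\tau(t)))\big),\qquad x(t)=(t,q(t)).\tag{2}$$

In *continuous time*, $\tau(t)=t$ and $v(t)=\dot p'(x(t))$, so that $\dot q=u$. We then call every time a node and put $\eta=0$.

In *discrete time*, there are nodes $\tau_0<\tau_1<\cdots$ tending to infinity, with $\tau_0$ the starting time. We put $\eta=\sup_i(\tau_{i+1}-\tau_i)$ and $\tau(t)=\tau_i$ on $[\tau_i,\tau_{i+1})$. We consider two feedforward terms:

- *Held feedforward* is $v(t)=\dot p'(\tau_i,q(\tau_i))$. This is the Euler scheme of [8].
- *Integrated feedforward* is $v(t)=\dot p'(t,q(\tau_i))$. At the nodes, this amounts to feeding forward the difference $e(\tau_{i+1},q(\tau_i))-e(\tau_i,q(\tau_i))$.

### C. Variation

For $\nu\ge1$, the $\nu$-variation of a function $Y$ on an interval $I$ is

$$[Y]_{\nu,I}=\sup\Big(\sum_i\|Y(s_{i+1})-Y(s_i)\|^\nu\Big)^{1/\nu},$$

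where the supremum is over finite increasing sequences in $I$. We use the same definition for finite sequences $Y$, and omit $I$ when it is the whole domain. This seminorm is the length for $\nu=1$ and is nonincreasing in $\nu$.

The quantity $[Y]_{\nu,I}^\nu$ is superadditive in $I$. Hence $[Y]_{\nu,[t,\infty)}\to0$ as $t\to\infty$ if it is finite for some $t$. If at each time at most one of the functions $Y_j$ is nonzero, an increment involves at most two of them, so

$$\Big[\sum_jY_j\Big]_\nu^\nu\le2^{\nu-1}\sum_j[Y_j]_\nu^\nu.\tag{3}$$

Applied to each component, (3) shows that (1) has finite $\nu$-variation for $\nu>1/\lambda$.

**Lemma 1** (Young [9])**.** *Let $1\le\nu<2$ and $c_\nu=\sum_{N\ge1}N^{-1/2-1/\nu}$. If the matrix function $Y$ is piecewise continuous with finite $2$-variation on $I=[s,t]$, and $z$ is Lipschitz, then*

$$\Big\|\int_I(Y-Y(s))\,dz\Big\|\le c_\nu[Y]_2[z]_\nu,\qquad
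\Big[\int_s^{\cdot}Y\,dz\Big]_\nu\le(\sup\|Y\|+c_\nu[Y]_2)[z]_\nu.$$

*The same holds for finite sequences and the sums $\sum_iY_i(z_{i+1}-z_i)$.*

*Proof.* Deleting an interior index $i$ changes the sum by $(Y_i-Y_{i-1})(z_{i+1}-z_i)$. If there are $N$ interior indices, the inequality of arithmetic and geometric means gives one for which this change has norm at most $N^{-1/2-1/\nu}[Y]_2[z]_\nu$. Repeated deletion proves the first bound for sums, and Riemann sums give it for integrals. The second follows by applying the first on subintervals and using superadditivity. ∎

### D. Problem Statement

We list the assumptions of [8] with their original numbers. The graph of a set-valued map $\Theta$ is denoted by $\mathrm{gr}\,\Theta$.

- **(A1)** $p$ is bounded and $f$ grows at most linearly in $q$, uniformly in $t$.
- **(A2)** $\dot p$, $F$, and $R^{-1}$ are bounded and locally Lipschitz.
- **(A3)** There are $r_\Theta,\theta_a,\omega_a>0$ and a continuous map $\Theta:\mathbb R\to2^{\mathbb R^n}$ with closed nonempty values such that (i) no $x$ with $0<\mathrm{dist}(q,\Theta(t))\le r_\Theta$ satisfies $\|e_a(x)\|\le\theta_a$ for all $a$, and (ii) $A_{aa}+A_{aa}^T\ge2\omega_aI$ on $\mathrm{gr}\,\Theta$.
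- **(A4)** On $\mathrm{gr}\,\Theta$, $L$ is bounded and locally Lipschitz.
- **(A5)** $q_0\in\Theta(t_0)$ and $\|e_a(t_0,q_0)\|<\theta_a'\le\theta_a$.
- **(A6)** $k_a\omega_a\theta_a'>b_a:=M_a+\sum_{b<a}k_bM_{ab}\theta_b$, where $M_a$ and $M_{ab}$ bound $\|\dot p_a'-\sum_{b\le a}A_{ab}\dot p_b'\|$ and $\|A_{ab}\|$ on $\mathrm{gr}\,\Theta$.
- **(A7)** $\|\dot p'(t,q)\|\le\psi(t)$ on $\mathrm{gr}\,\Theta$ for an integrable $\psi$.
- **(A8)** $\dot p$ is Lipschitz, and so are $F$, $R^{-1}$, and $L$ on $\mathrm{gr}\,\Theta$.
- **(A9)** $m=n$.
- **(A10)** $\int\psi=0$ and $e(t_0,q_0)=0$.
- **(A11)** $\theta_a'<\theta_a$.
- **(A12)** $\psi$ is nonincreasing from some time before $t_0$ on.

We call (A1)–(A6) and (A8) the *standing assumptions*. The relevant inequalities in (A5) and (A6) are strict, so we can and do decrease $\theta_a'$ slightly to obtain (A11).

For the stability notions, $q$ is the continuous-time trajectory from $(t_0,q_0)$. The trajectory $q'$ starts at a time $t_1\ge t_0$ with $\|q'(t_1)-q(t_1)\|\le\delta$. For continuous-time $q'$, we consider:

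- **(S1)** For each $\epsilon>0$ and $t_1$, some $\delta>0$ ensures $\|q'-q\|<\epsilon$ on $[t_1,\infty)$ (stability).
- **(S2)** (S1) holds with $\delta$ independent of $t_1$ (uniform stability).
- **(S3)** (S2) holds and, for some $\delta>0$, $(q'-q)(t_1+T)\to0$ as $T\to\infty$, uniformly in $t_1$ and $q'$ (uniform asymptotic stability).
- **(S4)** For some $\delta,c,\rho'>0$, we have $\|(q'-q)(t)\|\le c\exp(-\rho'(t-t_1))\|(q'-q)(t_1)\|$ for all $t_1$, $q'$, and $t\ge t_1$ (exponential stability with rate $\rho'$).

The notions **(S5)**, **(S6)**, and **(S7)** are (S2), (S3), and (S4) for discrete-time $q'$, with a positive bound on $\eta$ chosen together with $\delta$.

Under the standing assumptions and (A7), Theorem 4 of [8] gives $e\to0$, convergence of $q$, and (S2). It gives (S3) if (A9) is added, and (S4) if (A10) is also added. Theorem 5 of [8] gives the corresponding statements for held feedforward under (A12).

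We introduce two assumptions, required only for times at least $t_0$.

- **(B1)** There are $\nu\in[1,2)$, a $C^1$ function $w$ with $[w]_\nu<\infty$, and an integrable $\psi$ such that $\|\dot p'(t,q)-\dot w(t)\|\le\psi(t)$ on $\mathrm{gr}\,\Theta$.
- **(B2)** There are $c_0>0$ and a function $\chi$ with values in a normed space and $[\chi]_2<\infty$ such that, for $x,x'\in\mathrm{gr}\,\Theta$,
$$\|F_q(x)-F_q(x')\|+\|R^{-1}(x)-R^{-1}(x')\|\le c_0\|q-q'\|+\|\chi(t)-\chi(t')\|.$$

If $f$ and $R$ do not depend on $t$, then (B2) follows from (A8), and (B1) holds with $w=p$ whenever $[p]_\nu<\infty$. Assumption (A7) gives (B1) with $w=0$ and $\nu=1$. We say that **(B)** holds if either (A7) holds or both (B1) and (B2) hold. In either case we define

$$\Lambda(t)=[w]_{\nu,[t,\infty)}+\int_t^\infty\psi,$$

which decreases to zero. Our problem is to replace (A7) by (B), and to dispense with (A10) and (A12).

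## III. Joint Drift

The standing assumptions are in force unless stated otherwise. The letter $c$ denotes positive constants that do not depend on the trajectory, the nodes, or the time interval.

### A. Domain Restriction

On $\mathrm{gr}\,\Theta$, the block triangular matrix $A$ is bounded and $\|A_{aa}^{-1}\|\le1/\omega_a$. Thus $A^{-1}$ and $C^{-1}=C_D^TLA^{-1}$ are bounded. The values of $J$ therefore lie in a compact set of matrices of full row rank, near which $C^{\pm1}$ and $\hat J$ are smooth functions of $J$. It follows that $M$, $A$, and

$$G=R^{-1}\hat J^TC^{-1}$$

are bounded and Lipschitz on $\mathrm{gr}\,\Theta$. Under (B2), $G$ also satisfies the bound in (B2) up to a constant factor. Direct multiplication gives

$$F_qG=I,\qquad GF_qM=M.\tag{4}$$

For $i=0,1,2$, let

$$\Omega_i=\{x\in\mathrm{gr}\,\Theta:\ \|e_a(x)\|\le\theta_a'+\tfrac i2(\theta_a-\theta_a')\text{ for all }a\}.$$

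Along a segment on which $\|e_a\|\le\theta_a$ for all $a$, the continuous function $\mathrm{dist}(q,\Theta(t))$ avoids $(0,r_\Theta]$. Such a segment stays in $\mathrm{gr}\,\Theta$ if it starts there. Since $e$ is Lipschitz on $X$, there is $r_0\in(0,1]$ such that the closed $r_0$-neighborhood of $\Omega_i$ lies in $\Omega_{i+1}$ for $i=0,1$. In particular,

$$\|e(t,q+y)-e(x)+F_q(x)y\|\le c\|y\|^2\qquad(x\in\Omega_1,\ \|y\|\le r_0).\tag{5}$$

We adapt the invariance argument of [8]. The map $u$ is bounded and Lipschitz on $\Omega_2$. Suppose that $x(\tau_i)\in\Omega_1$ and $\eta\le\eta_0$, with $\eta_0\in(0,1]$ small. The speed in (2) is bounded, so $x(t)$ and $(t,q(\tau_i))$ stay in $\Omega_2$ during the step, and $\|\dot q-u(x(t))\|\le c\eta$. Since $de/dt=\dot p'-F_q\dot q$, we get, wherever $e_a\ne0$,

$$\frac d{dt}\|e_a\|\le-k_a\omega_a\|e_a\|+b_a+c\eta.$$

By (A6), the right side is negative for $\|e_a\|\ge\theta_a'$ if $\eta_0$ is small. Thus $\Omega_1$ is forward invariant in discrete time. With $\eta=0$, the same inequality and the Picard–Lindelöf theorem show that a continuous-time trajectory starting in $\Omega_0$ or $\Omega_1$ exists uniquely for all later times and stays in that set.

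If $q$ is a continuous-time trajectory and $q'$ is any trajectory, both in $\Omega_1$, Gronwall's inequality gives

$$\|(q'-q)(t)\|\le\big(\|(q'-q)(t_1)\|+c\eta T\big)\exp(cT)\qquad(t_1\le t\le t_1+T).\tag{6}$$

Finally, fix $0<\rho<\min_ak_a\omega_a$ and put $\|y\|_*^2=\sum_a\mu^{2a}\|y_a\|^2$. In the coordinates $\mu^ay_a$, the blocks of $AK$ are $\mu^{a-b}k_bA_{ab}$. For small $\mu>0$, we therefore have

$$\langle y,A(x)Ky\rangle_*\ge\rho\|y\|_*^2\qquad(x\in\mathrm{gr}\,\Theta).\tag{7}$$

### B. Task Error on a Window

Consider a trajectory in $\Omega_2$ on $[t_1,t_2]$, where $t_1\ge t_0$ is a node, and write $e(t)=e(x(t))$. Let $s_0=t_1$. Let $s_{j+1}$ be the smaller of $t_2$ and the first node not before $s_j+1$, and stop at $s_N=t_2$. The *windows* $I_j=[s_j,s_{j+1}]$ have length at most $2$, and all but the last have length at least $1$. Fix $\nu\in[1,2)$ and define

$$W(t)=\int_{t_1}^t\dot p'(x(s))\,ds,\qquad V(t)=\int_{t_1}^tv(s)\,ds,$$

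$$\alpha_j=[W]_{\nu,I_j}+[V]_{\nu,I_j},\qquad\beta_j=\alpha_j+\|e(s_j)\|.$$

Let $\tilde A(t)=F_q(x(t))M(x(\tau(t)))$. Since $x$ has bounded speed, $\tilde A$ and $M(x(\tau(\cdot)))$ have $1$-variation at most $c$ on each window. By Lemma 1, the function

$$Z(t)=W(t)-W(s_j)-\int_{s_j}^t\tilde A\,dV$$

satisfies $\|Z\|\le c\alpha_j$ on $I_j$. By (2), the difference $\hat e=e-Z$ satisfies

$$\dot{\hat e}(t)=-\tilde A(t)K\hat e(\tau(t))+O(\alpha_j),\qquad\hat e(s_j)=e(s_j).$$

In continuous time, (7) applies directly to this equation. In discrete time, for $0\le h\le\tau_{i+1}-\tau_i$,

$$\hat e(\tau_i+h)=\big(I-hA(x(\tau_i))K+O(h^2)\big)\hat e(\tau_i)+O(h\alpha_j).$$

By (7), $\|I-hAK\|_*^2\le1-2\rho h+ch^2$. After decreasing $\eta_0$, the matrix in parentheses has $*$-norm at most $\exp(-\rho h/2)$. In both cases,

$$\|e(t)\|_*\le\exp(-\rho(t-s_j)/2)\|e(s_j)\|_*+c\alpha_j\qquad(t\in I_j).\tag{8}$$

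Iterating (8) convolves the sequence $\alpha$ with a geometric sequence. For the $\ell^r$ norms with $r\ge1$, this gives

$$\|\beta\|_r\le c(\|e(t_1)\|+\|\alpha\|_r).\tag{9}$$

From (8), and from Lemma 1 applied to the feedforward part of (2), we also obtain

$$\sup_{I_j}\|e\|+[q]_{\nu,I_j}\le c\beta_j.\tag{10}$$

### C. Summation over Windows

By (9) and (10),

$$\|q(t_2)-q(t_1)\|\le c(\|e(t_1)\|+\|\alpha\|_1).\tag{11}$$

For a desired motion of infinite length, $\|\alpha\|_1$ need not stay bounded as $t_2\to\infty$, so we must use cancellation. Assume (B2), suppose that $[W]_\nu+\|\alpha\|_2\le D\le1$, and put $E=\|e(t_1)\|+D$. Then $E\le c$ and $\|\beta\|_2\le cE$.

Write $G_j$, $W_j$, and $e^j$ for the values along the trajectory at $s_j$. Put $\gamma_j=[\chi]_{2,I_j}$, so that $\|\gamma\|_2\le[\chi]_2$. On $I_j$, let

$$Y(t)=(GF_q)(x(\tau(t)))-G_jF_q(x(t)).$$

We have $\dot q=(GF_q)(x(\tau(t)))\dot q$ by (4), and $F_q(x(t))\dot q=\dot W-\dot e$. Hence

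$$q(s_{j+1})-q(s_j)=G_j(W_{j+1}-W_j)-G_j(e^{j+1}-e^j)+\int_{I_j}Y\,dq.$$

The corrected positions $\bar q_j=q(s_j)+G_je^j$ therefore satisfy

$$\bar q_{j+1}-\bar q_j=G_j(W_{j+1}-W_j)+d_j,\qquad d_j=\int_{I_j}Y\,dq+(G_{j+1}-G_j)e^{j+1}.\tag{12}$$

Observe that $Y(s_j)=0$. By (B2) and (10), both $[Y]_{2,I_j}$ and $\|G_{j+1}-G_j\|$ are at most $c(\beta_j+\gamma_j)$. Lemma 1, (10), and the Cauchy–Schwarz inequality give

$$\sum_j\|d_j\|\le c\sum_j(\beta_j+\gamma_j)\beta_j\le cE.$$

The $2$-variation of the sequence $(G_je^j)$ is at most twice its $\ell^2$ norm, hence at most $cE$. So (B2) yields

$$[(G_j)]_2\le c\big([\bar q]_\nu+E+[\chi]_2\big)\le c([\bar q]_\nu+1).$$

Applying Lemma 1 to the sums in (12), we find

$$[\bar q]_\nu\le c(1+[\bar q]_\nu)D+cE.$$

The left side is finite because the sequence is finite. If $cD\le1/2$, we can absorb the term containing $[\bar q]_\nu$ and get $[\bar q]_\nu\le cE$. Thus $\|q(t_2)-q(t_1)\|\le cE$. Together with (8) and (11), this proves the following.

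**Lemma 2.** *Consider a trajectory in $\Omega_2$ on $[t_1,t_2]$, with $\eta\le\eta_0$ and $t_1\ge t_0$ a node. Suppose that either (i) $\|\alpha\|_1\le D$, or (ii) (B2) holds and $[W]_\nu+\|\alpha\|_2\le D$. Then*

$$\|e(t_2)\|\le c\big(\exp(-\rho(t_2-t_1)/2)\|e(t_1)\|+D\big).\tag{13}$$

*If moreover $D\le D_0$, then*

$$\|q(t_2)-q(t_1)\|\le c(\|e(t_1)\|+D).\tag{14}$$

*The constants $c,D_0>0$ depend only on the dimensions, $\nu$, $\rho$, $k_a$, $\theta_a$, $\omega_a$, the bounds in (A2) and (A4), the Lipschitz constants in (A8), and, in case (ii), $c_0$ and $[\chi]_2$.*

## IV. Continuous Time

Let $q$ be the trajectory from $(t_0,q_0)$. It stays in $\Omega_0$.

### A. Task and Joint Convergence

Assume (B). For every trajectory in $\Omega_1$, both $\|\dot W-\dot w\|$ and $\|v-\dot w\|$ are at most $\psi$. By superadditivity,

$$[W]_\nu\le\Lambda(t_1),\qquad\|\alpha\|_2\le\|\alpha\|_\nu\le2\Lambda(t_1).\tag{15}$$

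Thus Lemma 2 applies with $D=3\Lambda(t_1)$, through (i) under (A7) and through (ii) otherwise. Also, (9) and (10) give $\int_{t_0}^\infty\|e\|^\nu dt<\infty$.

We claim the following settling property.

> **(P)** For every $\epsilon>0$ there is $T$ such that each trajectory $q'$ starting in $\Omega_1$ at a time $t_1\ge t_0$ satisfies $\|e(t,q'(t))\|+\|q'(t)-q'(s)\|\le\epsilon$ for all $s,t\ge t_1+T$.

Let $T\ge6$, and let $s'$ and $s''$ be the first nodes not before $t_1+T/3$ and $t_1+2T/3$. By (13), started at $s'$, the error on $[s'',\infty)$ is at most $c(\exp(-\rho T/6)+\Lambda(t_0+T/3))$. For large $T$, (14) started at $s''$ gives a bound of the same form for all later displacements. This proves (P).

In particular, $e(x(t))\to0$ and $q(t)$ converges to some $q_\infty$. By (14),

$$\|q(t)-q_\infty\|\le c\big(\|e(x(t))\|+\Lambda(t)\big)\quad\text{for all large }t.\tag{16}$$

### B. Uniform Stability

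Still assuming (B), let $\epsilon>0$ and take $T$ from (P) for $\epsilon/4$. By (6), a sufficiently small $\delta\le r_0$, independent of $t_1$, gives $\|q'-q\|\le\epsilon/4$ on $[t_1,t_1+T]$. Afterwards, each trajectory moves by at most $\epsilon/4$. This proves (S2).

Now let $m<n$. Choose a unit vector $y\in\ker F_q(x(t_1))$ and put $q'(t_1)=q(t_1)+\delta y$. By (5) and (14), for large $t_1$ each of the two trajectories stays within

$$c\big(\|e(x(t_1))\|+\delta^2+\Lambda(t_1)\big)$$

of its position at $t_1$. For every small $\delta$, this is at most $\delta/4$ once $t_1$ is large enough. Then $\|q'-q\|\ge\delta/2$ forever, and (S3) fails.

### C. Exponential Stability

Define

$$\sigma(t)=\sup\{\|\dot p'(t,y)\|:(t,y)\in\Omega_1\}.$$

For $(t,y)\in\Omega_1$ and $0<h\le r_0$, the segment $[t,t+h]\times\{y\}$ lies in $\Omega_2$, where $\dot p'$ is Lipschitz. Under (B1), integration along this segment gives $h\sigma(t)\le\Lambda(t)+ch^2$. Hence (B1) implies $\sigma(t)\to0$.

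We now drop (B) and assume $m=n$. Fix $0<\rho'<\rho$ and suppose that $\limsup_{t\to\infty}\sigma(t)<\bar\sigma$, where $\bar\sigma\le r_0^2$ will be chosen below. We have $\dot e=(I-A)\dot p'-AKe$. By (7), there is $t_*\ge t_0$ such that

$$\sigma(t)\le\bar\sigma,\qquad\|(\dot p'+Ke)(x(t))\|+\|\dot q(t)\|\le c\bar\sigma\qquad(t\ge t_*).$$

Fix $T\ge1$ and $s\ge t_*$. Let $q'$ be another trajectory, and put $x'=(t,q')$, $y=q'-q$, and $\Delta=\|y(s)\|\le\delta$. By (6), we can take $\delta\le r_0$ so small that $\|y\|\le r_0$ on $[s,s+T]$. We work on this interval. The constants in $O(\cdot)$ may depend on $T$, but not on $s$, $\bar\sigma$, or $\delta$. In particular, $y$ and $\dot y$ are $O(\Delta)$. Put $\kappa=\sqrt{\bar\sigma}+\delta$ and $F_0=F_q(x(s))$.

We first show that the Jacobian is almost constant. Let $h=\sqrt{\bar\sigma}$ and let $\hat y$ be a unit vector. The curves $x(t)$ and $(t,q(t)+h\hat y)$ lie in $\Omega_1$, and $e$ has derivative $O(\bar\sigma)$ along both. Applying (5) at times $s$ and $t$ gives $h(F_q(x(t))-F_0)\hat y=O(\bar\sigma+h^2)$. Therefore $F_q(x)$ and $F_q(x')$ equal $F_0+O(\kappa)$. Using (5) again,

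$$d:=e(x')-e(x)=-F_0y+O(\kappa\Delta).$$

Next, let $\xi(t)=\int_s^t(\dot p'(x')-\dot p'(x))$, so that $\dot\xi=O(\Delta)$. We have

$$\dot d=\dot\xi-F_q(x')\dot y-(F_q(x')-F_q(x))\dot q=\dot\xi-F_0\dot y+O(\kappa\Delta).$$

Integrating and comparing with the preceding formula shows that $\xi=O(\kappa\Delta)$.

Finally,

$$\dot y=M(x')(\dot\xi+Kd)+(M(x')-M(x))(\dot p'+Ke)(x),$$

so $F_0\dot y=A(x')(\dot\xi-KF_0y)+O(\kappa\Delta)$. The function $t\mapsto A(x'(t))$ is Lipschitz. Hence $z=F_0y-A(x')\xi$ satisfies, almost everywhere,

$$\dot z=-A(x')Kz+O(\kappa\Delta).$$

Since $m=n$, the inverse $F_0^{-1}=G(x(s))$ is bounded. By (7),

$$\|y(s+T)\|\le\big(c\exp(-\rho T)+O(\kappa)\big)\Delta,$$

with $c$ independent of $T$. Choose first $T$, and then $\bar\sigma$ and $\delta$, so that the factor is at most $\exp(-\rho'T)$. Iteration and (6) give the estimate in (S4) for $t_1\ge t_*$. For $t_1<t_*$, we apply (6) on $[t_1,t_*]$ and decrease $\delta$ by a fixed factor.

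The next theorem collects these results.

**Theorem 3.** *Let the standing assumptions hold, and let $q$ be the continuous-time trajectory from $(t_0,q_0)$.*

1. *Under (B), $e(x(t))\to0$, $\int_{t_0}^\infty\|e(x(t))\|^\nu dt<\infty$, $q$ converges with the bound (16), and (S2) holds.*
2. *Under (B), each of (S3) and (S4) is equivalent to $m=n$.*
3. *Let $m=n$ and $0<\rho'<\min_ak_a\omega_a$. There is $\bar\sigma>0$, depending only on $\rho'$ and the constants in the standing assumptions, such that $\limsup_{t\to\infty}\sigma(t)<\bar\sigma$ implies (S4) with rate $\rho'$. This part does not require (B).*

The drift bound also gives a local existence result without the gain condition (A6) or the global condition (A3)(i).

**Corollary 4.** *Assume only (A2), (A3)(ii), (A4), (A8), and (B), with arbitrary positive gains. Suppose that $\Theta(t)$ contains the closed ball of radius $r>0$ about $q_0$ for all $t\ge t_0$. There is $D_1>0$, depending only on $r$ and the quantities listed in Lemma 2, with the following property. If $\|e(t_0,q_0)\|+\Lambda(t_0)\le D_1$, then the continuous-time trajectory exists uniquely on $[t_0,\infty)$, stays in that ball, and converges, and its task error tends to zero.*

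*Proof.* Define $\Omega_2$ with $\theta_a=1$. The proofs of Lemma 2 and (15) do not use (A3)(i), (A5), or (A6) once the trajectory is known to lie in $\Omega_2$. As long as $\|q-q_0\|<r$ and $\|e\|<1$, (13) and (14) bound both quantities by $cD_1$. Choose $3D_1\le D_0$ and $cD_1\le\min\{r,1\}/2$. The local solution then continues for all time, and Section IV-A gives convergence. ∎

## V. Discrete Time

### A. Feedforward

Let $\eta\le\eta_0$ and consider trajectories in $\Omega_1$. For integrated feedforward, $(t,q(\tau(t)))\in\Omega_2$, so $\|v-\dot w\|\le\psi$. Thus (15) remains true under (B).

For held feedforward, an integral bound on $\psi$ does not directly control its samples. We use instead $\alpha_j\le4\sup_{I_j}\sigma$. Under (A7) and (A12), this gives

$$\|\alpha\|_1\le4\Big(\psi(t_1)+\int_{t_1}^\infty\psi\Big).\tag{17}$$

To go further, let $\sigma_i$ be the supremum of $\sigma$ on $[t_0+i,t_0+i+1]$, and assume

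- **(B3)** $\sum_{i\ge0}\sigma_i^2<\infty$.

Each window meets boundedly many of these unit intervals, and conversely. Under (B1) and (B3), therefore,

$$[W]_\nu+\|\alpha\|_2\le\Lambda(t_1)+c\Big(\sum_{i\ge t_1-t_0-1}\sigma_i^2\Big)^{1/2}.\tag{18}$$

We show that (B3) follows from (B1) if, for some integer $k\ge2$,

$$w^{(k-1)}\text{ is Lipschitz}\quad\text{and}\quad\nu\le2-2/k.\tag{19}$$

In this argument $c$ may depend on $w$ and $\psi$. Let $o_i$ be the $\nu$-variation of $w$, and $\Psi_i$ the integral of $\psi$, over $[t_0+i,t_0+i+2]$. Both $\sum o_i^\nu$ and $\sum\Psi_i$ are finite.

Take $t\in[t_0+i,t_0+i+1]$ and $0<h\le1$. The Taylor polynomial of degree $k-1$ of $s\mapsto w(t+hs)-w(t)$ is bounded on $[0,1]$ by $o_i+ch^k$. Norms on polynomials of this degree are equivalent, so

$$h^j\|w^{(j)}(t)\|\le c(o_i+h^k)\qquad(1\le j\le k-1).$$

Taking $h=1$ and using (19) shows that $\dot w$ is Lipschitz. Optimizing over $h$, with $o_i$ bounded, gives

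$$\|\dot w(t)\|^2\le c\,o_i^{2-2/k}\le c\,o_i^\nu.$$

For $(t,y)\in\Omega_1$ and $h\le r_0$, integrating the Lipschitz function $\dot p'-\dot w$ along $[t,t+h]\times\{y\}$ gives $h\|\dot p'(t,y)-\dot w(t)\|\le\Psi_i+ch^2$. Optimizing again yields $\|\dot p'(t,y)-\dot w(t)\|^2\le c\Psi_i$. Hence $\sigma_i^2\le c(o_i^\nu+\Psi_i)$, which proves (B3). With $w=0$, $\nu=1$, and $k=2$, we see that (A7) already implies (B3).

### B. Convergence and Stability

Each of (15), (17), and (18) supplies a value of $D$ for Lemma 2, provided that (B2) holds when case (ii) is used. This value is independent of the trajectory and the nodes, and decreases to zero as $t_1\to\infty$. The proof of (P) used nothing else, so (P) holds uniformly for $\eta\le\eta_0$. Task and joint convergence follow, and (9) and (10) show that the error is square integrable.

The first argument of Section IV-B now proves (S5), since (6) can be made small by decreasing both $\delta$ and $\eta$. The second shows that (S6) fails if $m<n$.

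Let $m=n$, and let $q$ be the continuous-time trajectory. For $\|q'-q\|\le r_0$, (4) and (5) give

$$\|q'-q\|\le c\big(\|e(x')\|+\|e(x)\|+\|q'-q\|^2\big).$$

By (S5), we can keep $\|q'-q\|$ small enough to absorb the last term. Then (P) gives (S6). We have obtained the following theorem.

**Theorem 5.** *Let the standing assumptions hold, and consider one of these cases:*

1. *integrated feedforward, under (B);*
2. *held feedforward, under (B1), (B2), and either (B3) or (19);*
3. *held feedforward, under (A7) and either (B2) or (A12).*

*There is $\eta_0>0$ such that every discrete-time trajectory from $(t_0,q_0)$ with $\eta\le\eta_0$ stays in $\Omega_1$ and converges, and its task error is square integrable and tends to zero. Moreover, (S5) holds, and (S6) holds if and only if $m=n$.*

Thus (A12) is unnecessary for these conclusions when $f$ and $R$ do not depend on time. For such mechanisms, (1) satisfies the additional hypotheses of both cases 1 and 2, because all its derivatives are bounded.

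For held feedforward, (S7) has no extension to a nonconstant convergent $q$. Taking $q'(t_1)=q(t_1)$ in (S7) forces $q$ to equal every sufficiently fine Euler polygon. Then $q$ is affine and, being convergent, constant.

## VI. Critical Exponents

### A. Loops with Small Variation

Consider the planar loops

$$\Gamma_N(s)=\sum_{i=1}^N2^{-i/2}(\cos2^is-1,\ \sin2^is).$$

They start and end at the origin. By orthogonality, their signed area is $\int_0^{2\pi}\Gamma_{N,1}\,d\Gamma_{N,2}=\pi N$. Uniformly in $N$,

$$\|\Gamma_N(s)-\Gamma_N(s')\|\le\sum_i2^{-i/2}\min\{2,2^i|s-s'|\}\le c|s-s'|^{1/2}.$$

Fix $S>0$. Scale $\Gamma_N$ by $\varepsilon=(S/(\pi NH))^{1/2}$ and traverse it $H$ times. The resulting loop has area $S$ and $2$-variation at most $c\sqrt{S/N}$, for every positive integer $H$.

Let the $j$-th loop have $N=4^jN_0$ and $H=H_j$. We build $p$ from consecutive stages $j=1,2,\dots$, starting at $t_0$ from a base point at which $p$ rests before $t_0$. Stage $j$ follows the $j$-th loop, either once or once forward and once backward. We use a smooth parametrization that is constant near both ends, stretched to a duration $T_j\ge1$.

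The triangle inequality gives $[p]_2\le c\sqrt{S/N_0}$. On stage $j$, we have $\|\dot p\|\le c_j/T_j$, where $c_j$ depends only on the loop. For sufficiently large $T_j$, every derivative of $p$ is bounded and tends to zero, and $\sup\|\dot p\|$ is as small as we wish.

### B. Loss of Joint Convergence

Let $f$, $R$, $L$, and $\Theta$ be independent of time, and let the standing assumptions hold for the constant target $f(q_0)$. Suppose that $G$ is $C^2$ near $q_0$ and has two columns $g_1,g_2$ whose bracket

$$g=Dg_2\,g_1-Dg_1\,g_2$$

is nonzero at $q_0$. Place the loops in the corresponding coordinate plane, based at $f(q_0)$, and traverse each forward and backward. For large $N_0$ and $T_j$, the standing assumptions remain true after a slight decrease of $\theta_a$, since (A6) and (A11) are strict.

Choose $r>0$ so that the closed ball $U$ of radius $3r$ about $q_0$ lies in $\Theta$, $G$ is $C^2$ near $U$, and $\|g-g(q_0)\|\le\|g(q_0)\|/2$ on $U$. Choose $S$ with $S\sup_U\|g\|\le r/2$, and put $d=S\|g(q_0)\|/6$. For a starting point within $r$ of $q_0$, the flow of $g$ up to time $S$ stays within $3r/2$ of $q_0$. It ends at least $3d$ from its start.

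Call a solution of $dy=G(y)\,dp$ a *lift*. For fixed $N$, Taylor expansion shows that the lift of one turn of the scaled loop has excursion $O(\varepsilon)$ and maps $y$ to

$$y+\varepsilon^2\pi Ng(y)+O(\varepsilon^3)=y+(S/H)g(y)+O(H^{-3/2}).$$

Thus $H$ turns approximate the flow of $g$ up to time $S$ with uniform error $O(H^{-1/2})$. Choose $H_j$ so large that every lift of the $j$-th loop starting within $r$ of $q_0$ stays within $2r$ of $q_0$ and ends at least $2d$ from its start. The backward traversal returns the lift exactly to its start. Let $\ell_j$ be the length of stage $j$.

We compare the PIK trajectory with these lifts. By (4), $\dot q=G(q)(\dot p-\dot e)$. Hence $\bar q=q+G(q)e$ satisfies, while it remains in $U$,

$$\dot{\bar q}=G(q)\dot p+\Big(\frac d{dt}G(q)\Big)e=G(\bar q)\dot p+O(\|e\|^2+\|\dot p\|^2).$$

Let $\epsilon_j$ be the norm of the error at the start of stage $j$, so that $\epsilon_1=0$. By (7),

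$$\int_{\text{stage }j}(\|e\|^2+\|\dot p\|^2)\le c(\epsilon_j^2+c_j^2/T_j),\qquad\epsilon_{j+1}\le c(\exp(-\rho T_j)+c_j/T_j).$$

Suppose that $\bar q$ starts stage $j$ within $r$ of $q_0$. By Gronwall's inequality, it stays within

$$c\exp(c\ell_j)(\epsilon_j^2+c_j^2/T_j)$$

of the lift from the same point, provided that this number is less than $r$. The loops are already fixed. Choosing each $T_j$ large in terms of loops $j$ and $j+1$, we make this number at most $2^{-j}d$ for all $j$.

By induction, $\bar q$ starts every stage within $d<r$ of $q_0$, and reaches distance at least $d$ from its starting point during every stage. Since $\dot p\to0$, (7) gives $e\to0$. Therefore $q$ does not converge.

### C. Loss of Stability

Let $n=3$, $l=2$, $f(q)=(q_1,q_2)$, $L=K=I_2$, $\Theta=\mathbb R^3$, and $(t_0,q_0)=(0,0)$. With $\mathrm{sat}(s)=\max\{-1,\min\{s,1\}\}$, take

$$R^{-1}=\begin{bmatrix}1&0&0\\0&1&0\\0&\mathrm{sat}(q_1)\,\mathrm{sat}(q_3)&1\end{bmatrix}.$$

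Then $J=[\,I_2\ \ 0\,]$ and $A=I_2$. The standing assumptions and (B2) hold for every bounded $p$ with $p(0)=0$ and bounded Lipschitz derivative. The PIK equation is

$$\dot q_a=\dot p_a+p_a-q_a\quad(a=1,2),\qquad\dot q_3=\mathrm{sat}(q_1)\,\mathrm{sat}(q_3)\,\dot q_2,\tag{20}$$

and the trajectory from the origin is $(p,0)$.

Take $p$ from Section VI-A with $S=1$, forward traversals only, and $N_0$ so large that $\|p\|\le1$. The trajectory from $(0,0,\delta)$, with $0<\delta<1$, has third component $\delta\exp(\int_0^tp_1\,dp_2)$ as long as this is at most $1$. After $j$ stages, this expression equals $\delta\exp(j)$. The third component therefore reaches $1$ for every such $\delta$, and (S1) fails.

Letting $\eta\to0$ in (6) shows that (S5) implies (S2). Hence (S5) also fails, for either feedforward.

### D. Held Feedforward

Keep the mechanism (20) and fix an integer $k\ge2$. Let $\phi$ be smooth and supported in $[-1/4,1/4]$, with $\phi(0)=0$ and $\dot\phi(0)=1$. Put

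$$h_j=j^{-1/(2k-2)},\qquad p_1(t)=-p_2(t)=b\sum_{j\ge1}h_j^k\,\phi\Big(\frac{t-j}{h_j}\Big),$$

where $b>0$ is so small that $|p_1|+|\dot p_1|\le1/2$. The first $k$ derivatives of $p$ are bounded, and $\dot p_1(j)=bj^{-1/2}$. By (3),

$$[p]_\nu^\nu\le c\sum_jj^{-k\nu/(2k-2)}<\infty\qquad(\nu>2-2/k).$$

Use held feedforward with nodes $\tau_i=i\eta$, where $\eta=1/N$ for an integer $N\ge2$. Start at $(0,0,\delta)$ with $0<\delta<1$. The node values have the form $(y_i,-y_i,z_i)$, where

$$\Delta_i:=y_{i+1}-y_i=\eta(\dot p_1(\tau_i)+p_1(\tau_i)-y_i).$$

By induction, $|y_i|\le1/2$ and $|\Delta_i|\le1/2$.

For large $j$, the node $j+\eta$ lies outside all the bumps. With $i=jN$, we then have $\Delta_i=\eta(bj^{-1/2}-y_i)$ and $\Delta_{i+1}=-\eta(y_i+\Delta_i)$. Thus

$$(1-\eta)\Delta_i-\Delta_{i+1}=\eta bj^{-1/2},\qquad\Delta_i^2+\Delta_{i+1}^2\ge\frac{\eta^2b^2}{2j},$$

and $\sum_i\Delta_i^2=\infty$.

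Suppose that $z_i\le1$ for all $i$. Then $z_{i+1}=z_i(1-y_i\Delta_i)>0$. We use $\ln(1-s)\ge-s-s^2$ for $|s|\le1/2$, together with the discrete Itô identity

$$-y_i\Delta_i=\tfrac12(y_i^2-y_{i+1}^2)+\tfrac12\Delta_i^2.$$

They give

$$\ln(z_I/\delta)\ge-\frac18+\frac14\sum_{i<I}\Delta_i^2\longrightarrow\infty\qquad(I\to\infty),$$

a contradiction. So $z_i$ exceeds $1$ for every such $\delta$ and $N$, and (S5) fails. The three constructions prove the following.

**Theorem 6.** *The ranges $\nu<2$ in (B1) and $\nu\le2-2/k$ in (19) cannot be enlarged. More precisely, the following hold, with the standing assumptions and (B2) satisfied in each case.*

1. *For every time-invariant mechanism satisfying the hypotheses of Section VI-B, there is a smooth $p$ of arbitrarily small $2$-variation for which the task error tends to zero but the continuous-time joint trajectory does not converge.*
2. *For the mechanism (20), there is a smooth $p$ of finite $2$-variation, with every derivative bounded, for which (S1) fails and (S5) fails for both feedforward terms.*
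3. *For the mechanism (20) and each integer $k\ge2$, there is a smooth $p$ with bounded $k$-th derivative and finite $\nu$-variation for all $\nu>2-2/k$, for which (S5) fails with held feedforward.*

In part 3, Theorems 3 and 5 give uniform stability in continuous time and with integrated feedforward. The failure is therefore caused by holding the feedforward.

## VII. Conclusion

Under the standing assumptions and (B2), convergence and uniform stability of a PIK trajectory extend from desired motions of finite length to those of finite $\nu$-variation for every $\nu<2$, but not to $\nu=2$. Integrated feedforward preserves this range in discrete time. For held feedforward and a bounded $k$-th derivative, the sharp range is $\nu\le2-2/k$. For nonredundant mechanisms, exponential stability in continuous time holds even for targets that never settle, provided that they eventually move slowly enough. We have not extended the statements of [8] that are made without (A8), nor optimized the admissible step size.

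## References

[1] C. A. Klein and C.-H. Huang, "Review of pseudoinverse control for use with kinematically redundant manipulators," *IEEE Trans. Syst., Man, Cybern.*, vol. 13, 1983.

[2] T. Shamir and Y. Yomdin, "Repeatability of redundant manipulators: Mathematical solution of the problem," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[3] G. Antonelli, "Stability analysis for prioritized closed-loop inverse kinematic algorithms for redundant robotic systems," *IEEE Trans. Robot.*, vol. 25, 2009.

[4] P. Falco and C. Natale, "On the stability of closed-loop inverse kinematics algorithms for redundant robots," *IEEE Trans. Robot.*, vol. 27, pp. 780–784, 2011.

[5] M. D. Fiore and C. Natale, "On the convergence of a closed-loop inverse kinematics solver with time-varying task functions," 2024.

[6] J. Marti-Saumell, A. Santamaria-Navarro, C. Ocampo-Martinez, and J. Andrade-Cetto, "Multi-task closed-loop inverse kinematics stability through semidefinite programming," arXiv:2004.11171, 2020.

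[7] S. An and D. Lee, "Prioritized inverse kinematics: Nonsmoothness, trajectory existence, task convergence, stability," arXiv:1905.03416, 2019.

[8] S. An and D. Lee, "Prioritized inverse kinematics: Desired task trajectories in nonsingular task spaces," arXiv:1910.10300, 2019.

[9] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, 1936.

[10] T. Lyons, "Differential equations driven by rough signals (I): An extension of an inequality of L. C. Young," *Math. Res. Lett.*, vol. 1, 1994.

[11] A. M. Davie, "Differential equations driven by rough paths: An approach via discrete approximation," *Appl. Math. Res. Express*, 2008.

[12] L. H. Duc and P. T. Hong, "Asymptotic stability of controlled differential equations. Part I: Young integrals," arXiv:1905.04945, 2019.

[13] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," *Ann. Probab.*, vol. 19, 1991.

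[14] H. J. Sussmann and W. Liu, "Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories," in *Proc. IEEE Conf. Decision and Control*, 1991.

[15] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
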